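\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sn}{S_k^{\mathrm n}}
\newcommand{\St}{S_k^{\mathrm t}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\gd}{\gamma_{\mathrm{dec}}}
\newcommand{\gi}{\gamma_{\mathrm{inc}}}
\newcommand{\eps}{\varepsilon}

\title{\bf Adaptive Sampling Is Universal: The Exact Noise Condition for
Derivative-free Stochastic Optimization with Equality Constraints}
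\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which assumptions on the distribution of simulation noise allow an
algorithm to converge to first-order critical points of a smooth
equality-constrained problem. With two or more degrees of freedom, a convergent
algorithm exists if and only if a stopping rule can estimate a single bounded mean
to any prescribed accuracy and confidence. In that case an adaptive-sampling
trust-region SQP method converges almost surely, even when the constraints are also
noisy and derivative-free. Adaptive sampling therefore succeeds whenever any method
does. The condition holds for all integrable symmetric noise, and it fails for the
class of all noise with finite variance. With one degree of freedom the equivalence
breaks down, and a finite mean is enough.
\end{abstract}

\section{INTRODUCTION}

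We study problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\E[F(x,\xi)]\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $c:\R^d\to\R^p$, $0\le p\le d$, and $f$ is observed only by running the
simulator $F$. Write $\cM$ for the feasible set, $A(x)$ for the Jacobian of $c$, and
$P(x)$ for the orthogonal projector onto the null space of $A(x)$. We measure
first-order optimality by
\[
\pi_f(x):=\|c(x)\|+\|P(x)\nabla f(x)\|.
\]
Two assumptions are in force in all that follows.

\begin{assumption}\label{as:smooth}
The objective is \emph{admissible}: it is bounded below, and its gradient is bounded
and Lipschitz. The Jacobian $A$ is Lipschitz. We are given $\tau>0$ and a point
$x_0\in\cR:=\{x:\|c(x)\|\le\tau\}$. On $\cR$, the $p$ singular values of $A$ lie in
an interval $[\kappa_{\min},\kappa_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:noise}
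At every $x$, the law of $F(x,\xi)-f(x)$ belongs to a \emph{noise class} $\cQ$. This
is a nonempty set of integrable mean-zero laws such that $Z\in\cQ$ implies
$sZ\in\cQ$ for all $s\in[-1,1]$.
\end{assumption}

No constant other than $\tau$ is assumed known. Bounded variance, finite variance,
two-sided sub-exponential tails, bounded kurtosis and symmetry are all instances of
Assumption~\ref{as:noise}.

Felice, Shashaani and Roberts \cite{FSR} propose SQP-ASTRO-DF for
\eqref{eq:problem} and study its almost-sure convergence under sub-exponential tail
bounds that are uniform in $x$. Simulations need not satisfy such bounds. In their
test problem, the stochastic activity network, the output scales with the decision
vector and its variance is unbounded on the feasible set. This raises two questions.
For which noise classes is convergence possible at all? Does adaptive sampling, which
replicates at one point until that point's estimate is accurate, lose anything against
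methods that pool information across points or use common random numbers?

Theorem~\ref{th:main} answers both. Call $\cQ$ \emph{sequentially estimable} if a
stopping rule can estimate one bounded mean, observed with noise from $\cQ$, to any
given accuracy and confidence.
\begin{itemize}
\item If $\cQ$ is sequentially estimable, a variant of SQP-ASTRO-DF converges almost
surely. It does so even if $c$ is observed only through noisy values, a setting that
\cite{FSR} leaves for future work.
\item If $d-p\ge2$ and \emph{any} algorithm converges in probability on all problems
with noise in $\cQ$, then $\cQ$ is sequentially estimable. The algorithm need not have
a rate, a stopping test or any error estimate. We prove this for each fixed smooth
constraint that is well behaved at infinity, including those whose feasible set is
bounded or semialgebraic.
\item If $d-p\le1$, one algorithm converges almost surely under all integrable noise.
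\end{itemize}
The second statement is the main contribution. The third shows that it depends on the
geometry of the problem and cannot follow from facts about mean estimation alone.

By an \emph{algorithm} we mean the following. The simulator holds iid seeds
$\xi_1,\xi_2,\dots$. At call $n$ the algorithm chooses any $x\in\R^d$ and any $i\le n$,
observes $F(x,\xi_i)$, and reports a point $X_n$. Its choices are Borel functions of
past observations and of its own random numbers. It may know $c$ and $\cQ$ completely,
and its computation is unrestricted.

\section{Related Works}

ASTRO-DF was introduced in \cite{SHP}, and its complexity is studied in
\cite{HSP,DSC}. Trust-region methods with prescribed sample sizes appear in
\cite{CMS}. Weaker tail conditions and heavy-tailed noise are treated in
\cite{RVZ,ElB}. For equality constraints there are SQP methods with probabilistic
oracles \cite{BXZ}, with stochastic zeroth-order information \cite{Na}, and with
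bounded noise \cite{SN}. Stochastic constraints are also treated in \cite{NB,Cui}.
These works give sufficient conditions for particular methods. We know of no earlier
condition on the noise that is necessary and sufficient for a convergent method to
exist. Our algorithm takes its structure and criticality measure from \cite{FSR} and
its composite step from \cite{Omojokun}. Its analysis follows the usual trust-region
pattern \cite{CGT} and is given in full.

Sequential estimation to a fixed width goes back to Stein \cite{Stein} and Chow and
Robbins \cite{CR}. Singh \cite{Singh} studies when it is possible, and Darling and
Robbins \cite{DR} develop the related tests of power one. Bahadur and Savage \cite{BS}
show that rare large outcomes rule it out in rich classes. Their theorem does not
prevent convergence, since the sample mean is consistent in those same classes. The
existence of consistent estimates and tests is studied in \cite{LS,DP}. In
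optimization, unknown problem constants are known to worsen finite-time guarantees
\cite{CH,KJ}. Our necessity proof adapts the locking-sequence idea of Blum and Blum
\cite{BB} from inductive inference. Our method for $d-p=1$ builds on classical
bracketing \cite{Kiefer}.

\section{Function and Gradient Estimation Using Stopping Rules}\label{sec:rules}

In this section $Y_1,Y_2,\dots$ are iid copies of $\theta+Z$, where $\theta\in\R$ and
$Z\in\cQ$ are unknown.

\begin{definition}\label{def:estimable}
The class $\cQ$ is \emph{sequentially estimable} if, for all $\eps,B>0$ and
$\delta\in(0,1)$, there are a stopping time $N\ge1$ and an estimate $\hat\theta$
computed from $Y_1,\dots,Y_N$ such that, for every $Z\in\cQ$,
\[
\Prob(N<\infty)=1\ \text{ for all }\theta,\qquad
\Prob(|\hat\theta-\theta|>\eps)\le\delta\ \text{ whenever }|\theta|\le B.
\]
We call such a pair an $(\eps,\delta,B)$-rule.
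\end{definition}

The sample size must be allowed to depend on the data. For Gaussian noise of unknown
variance, for example, no fixed $N$ separates $\theta=B$ from $\theta=-B$.
Section~\ref{sec:examples} gives an explicit rule and examples. For the necessity
proof we need the fact that a rule can be assembled from weak tests.

\begin{lemma}\label{lem:tests}
Suppose that for every $a\neq0$ there are $r>0$ and Borel functions
$\varphi_N:\R^N\to[0,1]$ such that, for every $Z\in\cQ$,
\begin{align}
\E\,\varphi_N(Y_1,\dots,Y_N)&\le\tfrac12\ \text{ for all }N
 &&\text{if }|\theta|\le r,\label{eq:size}\\
\E\,\varphi_N(Y_1,\dots,Y_N)&\to1\ \text{ as }N\to\infty
 &&\text{if }|\theta-a|\le r.\label{eq:power}
\end{align}
Then $\cQ$ is sequentially estimable.
\end{lemma}
\begin{proof}
For $u\ne v$, apply the tests for $a=v-u$ to the observations $Y_i-u$. This gives open
intervals $I\ni u$ and $J\ni v$, and tests whose expectation is at most $1/2$ for
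$\theta\in I$ and tends to $1$ for $\theta\in J$. Countably many of the rectangles
$I\times J$ cover $\{(u,v):u\ne v\}$. Call them $I_i\times J_i$, and call their tests
$\varphi^i_N$.

Enumerate the pairs $(i,N)$ as trials $\ell=1,2,\dots$, and start with the set
$K=[-B,B]$. In trial $\ell$, average $\varphi_N^i$ over
$\lceil32\log(2^\ell/\delta)\rceil$ fresh blocks of $N$ observations, and delete $I_i$
from $K$ if the average exceeds $5/8$. Stop after the first trial that leaves $K$ empty
or of diameter at most $\eps$. Return $\min K$, or $0$ if $K$ is empty.

By Hoeffding's inequality, trial $\ell$ deletes $\theta$ with probability at most
$\delta2^{-\ell}$. This proves the error bound. If $\theta\in J_i$, then
$\E\varphi_N^i\ge3/4$ for large $N$, and the corresponding trials spare $I_i$ with
probability at most $\delta2^{-\ell}\to0$. So every $I_i$ with $\theta\in J_i$ is almost
surely deleted if the trials continue. Finitely many of these intervals cover the
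compact set $\{u\in[-B,B]:|u-\theta|\ge\eps/2\}$. Hence the procedure stops.
\end{proof}

Now let $\cQ$ be sequentially estimable, and fix a sequence $1\le\lambda_k\to\infty$.
At iteration $k$ we have an iterate $X_k$ and a radius $\Delta_k\le\Delta_{\max}$, and we
set $\eps_k:=\Delta_k^2/\lambda_k$. Every required value of $f$, or of a component of
$c$, is estimated from fresh independent replications by an
\begin{equation}\label{eq:rule}
\big(\eps_k/(p+1),\ (k+1)^{-2},\ k^3\big)\text{-rule}.
\end{equation}
Here each component of $c$ may be simulated with noise in $\cQ$. If $c$ and $A$ are
available, their exact values are used instead.

Let $\bar F_k,\bar c_k$ be the estimates at $X_k$, and let
$\bar F_k^{\mathrm s},\bar c_k^{\mathrm s}$ be those at the candidate point. From the
estimates at $X_k\pm\Delta_ke^i$, $i=1,\dots,d$, form the central-difference gradient
$G_k$, the central-difference Jacobian $\bar A_k$, and the diagonal matrix $H_k$ of
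second differences of the objective. The model of the change in the objective is
$Q_k(s):=G_k^\top s+\frac12s^\top H_ks$.

\begin{lemma}\label{lem:accuracy}
Suppose that all points used in iteration $k$ lie within $k\Delta_{\max}$ of $x_0$.
There is a constant $C$ such that almost surely, for all large $k$, the estimates of $f$
and $c$ in iteration $k$ have error at most $\eps_k$, and
\[
\|G_k-\nabla f(X_k)\|+\|\bar A_k-A(X_k)\|\le C\Delta_k,\qquad\|H_k\|\le C.
\]
\end{lemma}
\begin{proof}
Both $f$ and $c$ grow at most quadratically. Beyond a deterministic index, the means
being estimated are therefore at most $k^3$ in absolute value. Iteration $k$ then
contains an inaccurate estimate with probability at most $(2d+2)(p+1)(k+1)^{-2}$, and the
Borel--Cantelli lemma applies. For a function with $L$-Lipschitz gradient, a central
difference of accurate estimates has error at most $L\Delta_k/2+\eps_k/\Delta_k$. A
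second difference is bounded by $L+4\eps_k/\Delta_k^2$.
\end{proof}

\section{Adaptive Sampling SQP Algorithm}

Let $\bar P_k$ be the orthogonal projector onto the null space of $\bar A_k$, and let
$\bar\pi_k:=\|\bar c_k\|+\|\bar P_kG_k\|$. When $\bar A_k$ has full row rank, the normal
step is
\begin{equation}\label{eq:normal}
\Sn:=-\alpha_k\bar A_k^{+}\bar c_k,
\end{equation}
where $\bar A_k^+$ is the pseudoinverse and $\alpha_k$ is the largest number in $(0,1]$
for which $\|\Sn\|\le\Delta_k/2$. This step lowers the linearized violation by
$v_k:=\alpha_k\|\bar c_k\|$. With $g_k:=\bar P_k(G_k+H_k\Sn)$, the tangent step is any
$\St$ such that $\bar A_k\St=0$, $\|\St\|\le\Delta_k/2$ and
\begin{equation}\label{eq:tangent}
Q_k(\Sn)-Q_k(\Sn+\St)\ge\frac12\|g_k\|
\min\Big\{\frac{\Delta_k}{2},\frac{\|g_k\|}{1+\|H_k\|}\Big\}.
\end{equation}
The Cauchy step qualifies. For $S_k:=\Sn+\St$ and a penalty $\varsigma_k$, the predicted
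and estimated reductions of the merit function are
\[
\pred_k:=\varsigma_kv_k-Q_k(S_k),\qquad
\ared_k:=\bar F_k-\bar F_k^{\mathrm s}
+\varsigma_k(\|\bar c_k\|-\|\bar c_k^{\mathrm s}\|).
\]

\begin{algorithm}[h]
\caption{Trust-region SQP with general stopping rules}\label{alg}
\textbf{Parameters:} $\eta\in(0,1)$, $0<\gd<1<\gi$, $\mu>0$,
$0<\Delta_1\le\Delta_{\max}$. Set $X_1=x_0$ and $\varsigma_0=1$.
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Compute $\bar F_k,\bar c_k,G_k,\bar A_k,H_k$ using \eqref{eq:rule}.
\STATE Set $X_{k+1}=X_k$, $\Delta_{k+1}=\gd\Delta_k$ and $\varsigma_k=\varsigma_{k-1}$,
unless they are changed below.
\IF{$\|\bar c_k\|>\tau+\eps_k$}
\STATE \emph{Restart:} set $X_{k+1}=x_0$.
\ELSIF{$\min\{\bar\pi_k,\sigma_{\min}(\bar A_k)\}\ge\mu\Delta_k$ (criticality test)}
\STATE Compute $S_k$ from \eqref{eq:normal} and \eqref{eq:tangent}. While
$\varsigma_kv_k<2Q_k(\Sn)$, double $\varsigma_k$.
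\STATE Compute $\bar F_k^{\mathrm s},\bar c_k^{\mathrm s}$ at $X_k+S_k$ using
\eqref{eq:rule}.
\IF{$\ared_k\ge\eta\,\pred_k$ and $\|\bar c_k^{\mathrm s}\|\le\tau-\eps_k$}
\STATE \emph{Success:} set $X_{k+1}=X_k+S_k$ and
$\Delta_{k+1}=\min\{\gi\Delta_k,\Delta_{\max}\}$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Compared with \cite{FSR}, Algorithm~\ref{alg} has a general sampling rule, a specific
normal step, a simpler penalty update and two safeguards. The test on
$\sigma_{\min}(\bar A_k)$ guards against a poor Jacobian estimate, and is omitted when
$p=0$. The tests involving $\tau$ keep the iterates in the region where LICQ holds. The
doubling terminates because $v_k=0$ implies $\Sn=0$. Since $\|S_k\|\le\Delta_k$,
Lemma~\ref{lem:accuracy} applies.

\section{Convergence Analysis}

We begin with three elementary facts about the optimality measure.

\begin{lemma}\label{lem:geometry}
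Every $x\in\cR$ is within $\|c(x)\|/\kappa_{\min}$ of $\cM$. For admissible $f$, the
function $\pi_f$ is bounded and Lipschitz on $\cR$. For any two objectives,
$|\pi_f-\pi_g|\le\sup\|\nabla f-\nabla g\|$.
\end{lemma}
\begin{proof}
Along $\dot x=-A(x)^+c(x)$ we have $c(x(t))=e^{-t}c(x(0))$. The trajectory stays in
$\cR$ and has length at most $\|c(x(0))\|/\kappa_{\min}$, which proves the first claim.
The map $A\mapsto I-A^\top(AA^\top)^{-1}A$ is smooth at matrices of full row rank, so it
is Lipschitz on compact sets of them. Thus $P$, $c$ and $\nabla f$ are bounded and
Lipschitz on $\cR$. The last claim holds because $\|P\|\le1$.
\end{proof}

\subsection{A stopping rule is sufficient}

Fix a sample path on which the conclusion of Lemma~\ref{lem:accuracy} holds. The
positive constants $C$ and $\kappa$ may depend on the path and change from line to line,
but they do not depend on $k$.

\begin{lemma}\label{lem:pred}
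For all large $k$, we have $X_k\in\cR$, no restart occurs, and $\varsigma_k$ equals a
constant $\varsigma$. If such an iteration passes the criticality test, then
\begin{equation}\label{eq:pred}
v_k\ge\min\{\|\bar c_k\|,\kappa\Delta_k\},\qquad
\pred_k\ge\kappa\,\bar\pi_k\Delta_k .
\end{equation}
\end{lemma}
\begin{proof}
Once the estimates are accurate, every success and every restart lands in $\cR$, and no
restart occurs from $\cR$. An iterate outside $\cR$ cannot stay put forever, since
$\eps_k$ would tend to zero and trigger a restart. This proves the first two claims.

If the criticality test is passed, then
\[
\sigma_{\min}(\bar A_k)\ge\max\{\mu\Delta_k,\kappa_{\min}-C\Delta_k\}
\ge\frac{\mu\kappa_{\min}}{\mu+C}.
\]
Hence $\|\Sn\|\le Cv_k$. Either $\alpha_k=1$ or $\|\Sn\|=\Delta_k/2$, which gives the
bound on $v_k$. Since $G_k$, $H_k$ and $\Delta_k$ are bounded, $Q_k(\Sn)\le Cv_k$. The
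penalty is therefore doubled only finitely often.

The penalty update and $\varsigma_k\ge1$ give
\[
\pred_k\ge\tfrac12v_k+\big[Q_k(\Sn)-Q_k(S_k)\big],
\]
and both terms are nonnegative. Also $\|g_k\|\ge\bar\pi_k-C_1\|\bar c_k\|$ for some
constant $C_1$. If $C_1\|\bar c_k\|\le\bar\pi_k/2$, then
$\|g_k\|\ge\bar\pi_k/2\ge\mu\Delta_k/2$, and \eqref{eq:tangent} gives the bound on
$\pred_k$. Otherwise $\|\bar c_k\|\ge\mu\Delta_k/(2C_1)$, so $v_k\ge\kappa\Delta_k$. The
bound then follows because $\bar\pi_k$ is bounded.
\end{proof}

\begin{theorem}\label{th:sufficient}
If $\cQ$ is sequentially estimable, Algorithm~\ref{alg} satisfies
$\sum_k\pi_f(X_k)^2<\infty$ almost surely. This holds whether $c$ is known or simulated
with noise in $\cQ$.
\end{theorem}
\begin{proof}
Let $\Phi:=f+\varsigma\|c\|$, which is bounded below. On a late successful iteration,
\eqref{eq:pred} gives
\[
\Phi(X_k)-\Phi(X_{k+1})\ge\eta\kappa\mu\Delta_k^2-2(1+\varsigma)\Delta_k^2/\lambda_k
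\ge\tfrac12\eta\kappa\mu\Delta_k^2.
\]
So $\Delta_k^2$ is summable over the successes. A success multiplies the radius by at
most $\gi$, and the radius decays geometrically between successes. Therefore
$\sum_k\Delta_k^2<\infty$.

For large $k$ we now have $\sigma_{\min}(\bar A_k)\ge\kappa_{\min}/2\ge\mu\Delta_k$ and
$|\bar\pi_k-\pi_f(X_k)|\le C\Delta_k$. Whenever a step is computed, Taylor's theorem and
Lemma~\ref{lem:accuracy} give
\[
|\bar F_k^{\mathrm s}-\bar F_k-Q_k(S_k)|
+\|\bar c_k^{\mathrm s}-\bar c_k-\bar A_kS_k\|\le C\Delta_k^2.
\]
Thus $|\ared_k-\pred_k|\le C\Delta_k^2$. Moreover, by \eqref{eq:pred} and for large $k$,
\[
\|\bar c_k^{\mathrm s}\|\le\|\bar c_k\|-v_k+C\Delta_k^2
\le\max\{0,\tau+\eps_k-\kappa\Delta_k\}+C\Delta_k^2\le\tau-\eps_k .
\]
Put $u_k:=\pi_f(X_k)/\Delta_k$. If $u_k$ exceeds a large enough constant $C_2$, the
criticality test is passed and $(1-\eta)\pred_k\ge C\Delta_k^2$, so the iteration
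succeeds. After a late failure we therefore have $u_{k+1}\le C_2/\gd$. After a late
success the cap $\Delta_{\max}$ is inactive, and Lemma~\ref{lem:geometry} gives
$u_{k+1}\le(u_k+C)/\gi$. Since $\gi>1$, the sequence $u_k$ is bounded. The claim follows
from $\sum_k\Delta_k^2<\infty$.
\end{proof}

\subsection{A stopping rule is necessary}

The converse uses one more condition on the constraints.

\begin{assumption}\label{as:tame}
The map $c$ is $C^\infty$, and $\|P(x)x\|/\|x\|$ is bounded away from zero for $x\in\cM$
outside some bounded set.
\end{assumption}

The second requirement is vacuous for bounded $\cM$. It also holds for semialgebraic
$\cM$, and in particular for affine or absent constraints. Otherwise the curve selection
lemma would give a semialgebraic arc in $\cM$ that tends to infinity and satisfies
$\|P(x)x\|\le\|x\|/2$. This is impossible, because $x/\|x\|$ and the unit tangent of such
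an arc have the same limit.

For a $C^2$ function $w$, let
$\|w\|_*:=\sup|w|+\sup\|\nabla w\|+\sup\|\nabla^2w\|$. Adding a function of finite norm
preserves admissibility. We need perturbations that move all critical points out of a
given set and that any finite run is unlikely to notice.

\begin{definition}\label{def:decoy}
A \emph{decoy system of height $h$} consists of a set $\cF$ of smooth admissible
objectives, a member $f_0\in\cF$, and a Borel set $V$ with
$\inf_{x\notin V}\pi_{f_0}(x)>0$. In addition, each $f\in\cF$ has a sequence of smooth
\emph{decoys} $w^1,w^2,\dots$, with $|w^j|\le h$ and $\|w^j\|_*<\infty$, such that
\begin{itemize}
\item[(D1)] for each $x$, we have $w^j(x)=0$ for all large $j$;
\item[(D2)] for each $j$, we have $f+tw^j\in\cF$ for all small $|t|$;
\item[(D3)] for each $j$, we have $\inf_{x\in V}\pi_{f+w^j}(x)>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:decoy}
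Under Assumption~\ref{as:tame}, if $m:=d-p\ge2$, decoy systems of every height exist.
\end{lemma}
\begin{proof}
Since $\pi_{sf}\ge s\pi_f$ for $0<s\le1$, a system can be scaled down. So one finite
height is enough.

\emph{The base objective.} For almost every $u\in\R^d$, the restriction of $\|x-u\|^2$
to the smooth manifold $\cM$ has only nondegenerate critical points
\cite[Theorem~6.6]{Milnor}. Fix such a $u$ and let $f_0(x):=(1+\|x-u\|^2)^{1/2}$. By
Assumption~\ref{as:tame}, $\pi_{f_0}$ is bounded away from zero on $\cM$ outside a
bounded set. Hence $f_0|_\cM$ has finitely many critical points, all nondegenerate.

Around these points choose disjoint bounded open sets $U_i\subset\R^d$ with smooth
coordinates $(y,y')\in\R^m\times\R^p$ that range over $\|y\|<3$, $\|y'\|<3$. Choose the
coordinates so that $\cM$ is the slice $y'=0$ and the critical point is the origin. Let
$U:=\bigcup_iU_i$, and let $V$ be the union of the sets $\{\|y\|<1,\ \|y'\|<1\}$. By
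Lemma~\ref{lem:geometry}, any sequence along which $\pi_{f_0}\to0$ approaches the set of
critical points. Thus $\inf_{x\notin V}\pi_{f_0}(x)>0$.

Let $\cF$ consist of the functions $f=f_0+\phi$, with $\phi\in C_c^\infty(U)$ and
$|\phi|<1$, such that $f|_\cM$ has exactly one critical point in each $U_i$, and this
point is nondegenerate and lies in $V$. By the implicit function theorem and compactness,
membership in $\cF$ survives perturbations of small norm that are supported in a fixed
compact subset of $U$. So (D2) holds for any decoys in $C_c^\infty(U)$.

\emph{The decoys.} Fix $f\in\cF$. We perform the following construction in every chart.
Let $(z,0)$ be the critical point of $f|_\cM$ in the chart. As $m\ge2$, the unit sphere of
$\R^m$ contains pairwise disjoint nonempty open sets $O_1,O_2,\dots$. Choose
$e_j\in O_j$. The open cones
\[
T_j:=\{(y,y'):y\ne z,\ (y-z)/\|y-z\|\in O_j\}
\]
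are pairwise disjoint and do not contain $(z,0)$.

We first move the critical point into $T_j$ without changing the value at $(z,0)$. Let
$\chi_j$ be a smooth cutoff that equals $1$ near $(z,0)$ and is supported within distance
$1/j$ of it. For $z_j:=z+se_j$, put
\[
\tilde f(y,y'):=f(y,y')-\chi_j(y,y')\,\nabla_yf(z_j,0)^\top(y-z).
\]
The perturbation tends to zero in norm as $s\downarrow0$. For small $s>0$ we therefore
have $\tilde f\in\cF$, and the only critical point of $\tilde f|_\cM$ in the chart is
$(z_j,0)$.

We next move this point out of $\overline V$. Let $z_j'$ be the point of norm $2$ on the
ray from $z$ in direction $e_j$. Multiply the constant vector field $-(e_j,0)$ by a
cutoff that is compactly supported in $T_j$ and equals $1$ on the segment from $(z_j,0)$
to $(z_j',0)$. Its flow at time $\|z_j'-z_j\|$ is a diffeomorphism $\Psi$. This map
preserves $\cM$, is the identity off a compact subset of $T_j$, and sends $(z_j',0)$ to
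$(z_j,0)$. Define $w^j:=\tilde f\circ\Psi-f$.

The only critical point of $(f+w^j)|_\cM$ in the chart is $(z_j',0)\notin\overline V$.
So $\pi_{f+w^j}$ is positive and continuous on the compact set $\overline V\cap\cR$. It
exceeds $\tau$ off $\cR$, and (D3) follows. In each chart, $w^j$ vanishes at $(z,0)$ and
outside $T_j\cup\operatorname{supp}\chi_j$, which gives (D1). Finally,
$|w^j|\le2+\sup_Uf_0-\inf_Uf_0$.
\end{proof}

We now turn an optimization algorithm into a test. The observations to be tested are
fed to it as the random amplitude of a decoy. If their mean is near $a$, the algorithm
must leave $V$. We show that, for a suitable decoy, no admissible noise with mean near
zero can make it leave $V$ with probability above $1/2$ at any late time.

\begin{theorem}\label{th:necessary}
Suppose that decoy systems of every height exist. If some algorithm satisfies
$\pi_f(X_n)\to0$ in probability for every simulator with admissible objective and noise
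in $\cQ$, then $\cQ$ is sequentially estimable.
\end{theorem}
\begin{proof}
Fix $a\ne0$. By Lemma~\ref{lem:tests}, it is enough to find tests that satisfy
\eqref{eq:size} and \eqref{eq:power}. Take a decoy system of height $|a|$, and take
$\gamma>0$ with $\pi_{f_0}\ge2\gamma$ off $V$.

We construct simulators $F_j$, with objectives $f_j\in\cF$ and noise in $\cQ$, and times
$N_j$. A seed is a sequence $\xi=(Y^1,Y^2,\dots)$ of independent real variables, and $F_j$
uses only the first $j$ of them. By \emph{run $j$} we mean the first $N_j$ calls of the
algorithm on $F_j$. Start with $F_0(x,\xi):=f_0(x)$ and $N_0:=0$.

\emph{Stage $j\ge1$.} Each earlier run queries finitely many points. By (D1) and dominated
convergence, $f_{j-1}$ has a decoy $w_j$ such that
\begin{equation}\label{eq:unseen}
\Prob(\text{run $i$ queries a point where }w_j\ne0)\le2^{-j-1}
\qquad\text{for all }i<j.
\end{equation}
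By (D2), (D3) and Lemma~\ref{lem:geometry}, there is $r_j\in(0,|a|)$ such that
$r_j\|w_j\|_*/|a|\le2^{-j}\gamma$ and the functions $g_\theta:=f_{j-1}+(\theta/a)w_j$
satisfy
\[
g_\theta\in\cF\ \text{ if }|\theta|\le r_j,\qquad
\inf_V\pi_{g_\theta}>0\ \text{ if }|\theta-a|\le r_j.
\]
Leaving the law of $Y^j$ open for the moment, define
\[
F_j(x,\xi):=\begin{cases}
f_{j-1}(x)+w_j(x)Y^j/a,&w_j(x)\ne0,\\
F_{j-1}(x,\xi),&w_j(x)=0.
\end{cases}
\]
If $Y^j$ is distributed as $\theta+Z$ with $Z\in\cQ$, this simulator has the admissible
objective $g_\theta$. Its noise lies in $\cQ$, because $|w_j/a|\le1$.

Let $\varphi_N(y_1,\dots,y_N)$ be the probability that $X_N\notin V$ when the algorithm is
run on $F_j$ and the $j$th components of the first $N$ seeds are set to $y_1,\dots,y_N$.
This is a Borel function that does not depend on the law of $Y^j$. If
$|\theta-a|\le r_j$, convergence of the algorithm forces $\Prob(X_N\in V)\to0$. So
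\eqref{eq:power} holds with $r=r_j$, for every $Z\in\cQ$.

Suppose the inequality in \eqref{eq:size} holds for all $N>N_{j-1}$, all $Z\in\cQ$ and
all $|\theta|\le r_j$. Then we set $\varphi_N:=0$ for $N\le N_{j-1}$ and have the required
tests. Otherwise it fails for some $N_j>N_{j-1}$, $Z_j\in\cQ$ and $|\theta_j|\le r_j$. In
that case, give $Y^j$ the law of $\theta_j+Z_j$, set $f_j:=g_{\theta_j}\in\cF$, and pass to
the next stage. Run $j$ then ends outside $V$ with probability greater than $1/2$.

\emph{The construction stops.} Suppose it does not. Then
$f_\infty:=f_0+\sum_j(\theta_j/a)w_j$ satisfies $\|f_\infty-f_0\|_*\le\gamma$. Hence
$f_\infty$ is admissible and $\pi_{f_\infty}\ge\gamma$ off $V$. If $w_j(x)\ne0$ for only
finitely many $j$, let $F_\infty(x,\xi)$ be the eventual value of $F_j(x,\xi)$. Otherwise
let $F_\infty(x,\xi):=f_\infty(x)$. This simulator has objective $f_\infty$ and noise in
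$\cQ$. It agrees with $F_j$ outside $\bigcup_{i>j}\{w_i\neq0\}$.

Run the algorithm on $F_j$ and on $F_\infty$ with the same seeds and the same internal
random numbers. By \eqref{eq:unseen}, the first $N_j$ calls differ with probability at most
$\sum_{i>j}2^{-i-1}\le1/4$. On $F_\infty$ we therefore have
\[
\Prob\big(\pi_{f_\infty}(X_{N_j})\ge\gamma\big)\ge\tfrac14\qquad\text{for every }j\ge1,
\]
which contradicts convergence in probability.
\end{proof}

\subsection{One degree of freedom}

On a curve, two function values suffice to confine a minimizer. This allows a method
that never knows how accurate its estimates are.

\begin{theorem}\label{th:curve}
If $d-p\le1$, there is an algorithm with $\pi_f(X_n)\to0$ almost surely for every
admissible objective and all integrable noise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:geometry}, $\cM$ is nonempty. If $d=p$, report any feasible point.
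Otherwise, traverse a component of $\cM$ by a unit-speed $C^1$ map $x:\R\to\cM$, which is
periodic if the component is a loop. Let $\phi:=f\circ x$. Then $\phi$ is $C^1$ and bounded
below, and $|\phi'|=\pi_f\circ x$ is bounded and Lipschitz.

Let $t_j:=\log j\,\sin(\log j)$. This sequence is unbounded in both directions and its
increments tend to zero, so every real number is a limit point of it. Draw independent
thresholds $W_j$, uniform on $(0,1/j)$, once and for all.

\emph{Search with exact values.} Start from $(l,b,u)=(-\infty,t_1,\infty)$. In step
$j\ge2$, do nothing unless $t_j\in(l,u)$ and one of the following holds.
\begin{itemize}
\item If $\phi(t_j)>\phi(b)+W_j$, replace by $t_j$ the endpoint on the same side of $b$
as $t_j$.
\item If $\phi(t_j)<\phi(b)-W_j$, replace by $b$ the endpoint on the other side, and then
set $b=t_j$.
\end{itemize}
Write $(l_j,b_j,u_j)$ for the result. The intervals $(l_j,u_j)$ are nested and contain
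$b_j$. The values $\phi(b_j)$ decrease to a finite limit $v$, and $\phi$ exceeds
$\phi(b_j)$ at each finite endpoint. Furthermore,
\begin{equation}\label{eq:inside}
t_j\in(l_j,u_j)\quad\Longrightarrow\quad|\phi(t_j)-\phi(b_j)|\le1/j .
\end{equation}
We claim that
\begin{equation}\label{eq:bracket}
\sup\{|\phi'(t)|:l_j<t<u_j\}\to0.
\end{equation}
Let $l_\infty\le u_\infty$ be the limits of the endpoints in $[-\infty,\infty]$. There are
three cases.
\begin{enumerate}
\item If $l_\infty<u_\infty$, then \eqref{eq:inside} gives $\phi\equiv v$ between them,
and \eqref{eq:bracket} follows.
\item If $l_\infty=u_\infty$ is finite, each late interval contains a local minimizer of
$\phi$. The lengths tend to zero, and \eqref{eq:bracket} follows.
\item If $l_\infty=u_\infty=+\infty$, then $u_j=\infty$ for all $j$. Every $t_j$ that
exceeds all its predecessors then lies in $(l_j,u_j)$. The gaps between these records tend
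to zero, so \eqref{eq:inside} gives $\phi(t)\to v$ as $t\to\infty$. Since $|\phi'|$ is
Lipschitz, this forces $\phi'(t)\to0$, and \eqref{eq:bracket} follows. The case of
$-\infty$ is symmetric.
\end{enumerate}

\emph{Search with noise.} In round $n$, bring the number of independent replications at
each of $x(t_1),\dots,x(t_n)$ up to $n$. Repeat the first $n$ steps of the search from the
beginning, using the current sample means, and report $x(b_n)$. Almost surely all these
sample means converge, and no $W_j$ equals any of the numbers $|\phi(t_j)-\phi(t_i)|$.
For each fixed $J$, the first $J$ steps therefore agree with the exact search in all late
rounds. Whatever the later steps do, they keep $b_n$ inside $(l_J,u_J)$. Now
\eqref{eq:bracket} completes the proof.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{th:main}
Let $c$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:tame}, and let $\cQ$ be any noise
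class. If $d-p\ge2$, the following are equivalent.
\begin{itemize}
\item[(i)] Some algorithm satisfies $\pi_f(X_n)\to0$ in probability for every simulator
with admissible objective and noise in $\cQ$.
\item[(ii)] The class $\cQ$ is sequentially estimable.
\item[(iii)] With suitable stopping rules, Algorithm~\ref{alg} satisfies
$\sum_k\pi_f(X_k)^2<\infty$ almost surely for every such simulator, whether $c$ is known
or simulated with noise in $\cQ$.
\end{itemize}
If $d-p\le1$, then (i) holds for every $\cQ$, with almost-sure convergence.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:decoy} and Theorem~\ref{th:necessary} show that (i) implies (ii).
Theorem~\ref{th:sufficient} shows that (ii) implies (iii). Reporting the current iterate
after each call turns (iii) into (i). The last claim is Theorem~\ref{th:curve}.
\end{proof}

Statement (iii) implies that, almost surely, only $O(\eps^{-2})$ iterates have
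$\pi_f(X_k)>\eps$. The theorem also extends to assumptions such as the tail bound of
\cite{FSR}, whose constants are common to all $x$ but unknown.

\begin{corollary}
Let $c$ be as in Theorem~\ref{th:main}, with $d-p\ge2$, and let
$\cQ_1\subset\cQ_2\subset\cdots$ be noise classes. Consider the simulators whose noise
lies in $\cQ_i$ for some unknown $i$. One algorithm converges on all of them if and only
if each $\cQ_i$ is sequentially estimable. In that case Algorithm~\ref{alg} does so almost
surely.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{th:main}. For sufficiency, in iteration $k$ apply the
rules \eqref{eq:rule} of all $\cQ_i$ with $i\ge k$ to the same observations, multiplying
the $i$th error probability by $2^{-i}$. Use the first rule that stops, breaking ties by
the least index. Some rule stops almost surely. Once $k$ reaches the true index, all the
rules in use are valid, so Lemma~\ref{lem:accuracy} still holds.
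\end{proof}

\section{Examples and the Role of Side Information}\label{sec:examples}

Sequential estimability can often be decided by asking whether the noise can imitate a
bias.

\begin{lemma}\label{lem:criterion}
Consider sequences $Z_n\in\cQ$ and limits of the form $Z+a$, with $Z\in\cQ$ and $a\ne0$.
If no such sequence converges in distribution to such a limit, $\cQ$ is sequentially
estimable. If one converges in total variation, it is not.
\end{lemma}
\begin{proof}
Let $b_n:=(\log(4n^2/\delta)/(2n))^{1/2}$. Let $K_n$ be the set of $\theta'\in[-B,B]$ for
which some $\theta'+Z'$, with $Z'\in\cQ$, is at L\'evy distance less than $b_n$ from the
empirical law of $Y_1,\dots,Y_n$. Stop when $K_n$ is empty or has diameter at most $\eps$.
Return $\inf K_n$, or $0$ if it is empty.

The L\'evy distance is at most the uniform distance between distribution functions. By
\cite{Massart}, the uniform error of the empirical distribution function reaches $b_n$
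with probability at most $2e^{-2nb_n^2}=\delta/(2n^2)$. Summing over $n$ gives the error
bound. If the rule never stops, there are $\theta_n\in K_n$ with
$|\theta_n-\theta|\ge\eps/2$. By the Glivenko--Cantelli theorem, the associated laws of
$\theta_n+Z_n$ almost surely converge to that of $\theta+Z$. A convergent subsequence of
$\theta_n$ then contradicts the hypothesis.

For the second claim, suppose that an $(|a|/3,1/4,|a|)$-rule exists. There is an $n$ such
that, on observations of $Z+a$, it stops by time $n$ with an answer within $|a|/3$ of $a$
with probability at least $2/3$. On observations of $Z_i$ with $i$ large, the same event
has probability above $1/2$, although the mean is zero. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:examples}
In the setting of Theorem~\ref{th:main} with $d-p\ge2$, convergence is possible for
\begin{itemize}
\item[(a)] every uniformly integrable noise class;
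\item[(b)] all real multiples of a uniformly integrable family of mean-zero variables with
$\E|Z|=1$, which covers noise of bounded kurtosis and arbitrary variance;
\item[(c)] all integrable symmetric noise.
\end{itemize}
It is impossible for the class of all noise with finite variance, and for the class
defined by $\E|Z|\le1$.
\end{corollary}
\begin{proof}
In cases (a) and (c), an integrable limit in distribution of members of $\cQ$ has mean
zero, so Lemma~\ref{lem:criterion} applies. In case (b), suppose that $s_nZ_n$ converges in
distribution. Along a subsequence, $Z_n$ converges to a variable with first absolute
moment $1$. Tightness then bounds $s_n$, and we are back in case (a). For the negative
claims, let $Z_n$ equal $1/2$ with probability $1-1/n$ and $-(n-1)/2$ otherwise. These
variables belong to both classes and converge in total variation to the constant $1/2$.
\end{proof}

The noise of the stochastic activity network falls under (b). The output is the maximum
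over paths of $\sum_jx_j\xi_j$, with exponential $\xi_j$, so it is positively homogeneous
in $x$. On the unit simplex the noise is dominated by $\sum_j(\xi_j+1)$, and its first
absolute moment is continuous and positive.

A Lipschitz gradient and a finite variance at each point are the standing assumptions of
\cite{HSP}. Corollary~\ref{cor:examples} shows that any convergence theorem must add
something to them. Smooth sample paths and access to their derivatives are not enough.

\begin{theorem}
Let Assumption~\ref{as:tame} hold and let $d-p\ge2$. Suppose that call $n$ reveals the
whole function $F(\cdot,\xi_n)$. Consider the simulators with admissible objective and
$C^\infty$ sample paths whose output at each point takes finitely many values. No
algorithm converges in probability on all of them.
\end{theorem}
\begin{proof}
Suppose that one does. Take a decoy system, and let $w^j$ be the decoys of $f_0$. We build
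a law on sample paths, starting from the point mass at $f_0$. Let $N_0:=1$ and
$q_j:=2^{-j-3}/N_{j-1}$.

In stage $j$, move mass $q_j$ from $f_0$ to $f_0+w^j/q_j$. The resulting law $\Lambda_j$
has mean $f_0+w^j$. By (D3), there is $N_j>N_{j-1}$ with
$\Prob(X_{N_j}\notin V)\ge3/4$ under $\Lambda_j$. Now move mass $q_{j+1}$ from $f_0$ to
$f_0-w^j/q_{j+1}$, which restores the mean $f_0$.

All stages together move mass at most $1/4$. By (D1), under the final law the output at
each point $x$ takes finitely many values and has mean $f_0(x)$. The total variation
distance from this law to $\Lambda_j$ is at most $2\sum_{i>j}q_i\le1/(8N_j)$. Hence
$\Prob(X_{N_j}\notin V)\ge5/8$ under the final law for every $j$, a contradiction.
\end{proof}

Finally, we ask whether it helps to know the constants of the objective. The answer
depends on the feasible set.

\begin{theorem}
Let $d-p\ge2$.
\begin{itemize}
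\item[(a)] If $c$ is affine, Theorem~\ref{th:main} remains true when (i) is restricted to
objectives with $f\ge-1$, $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$.
\item[(b)] If $\cM$ is bounded and a bound $\kappa>0$ on $\|\nabla f\|$ is known, one
algorithm converges almost surely under all integrable noise.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Rotate the coordinates so that the first two directions lie in the null space of $A$.
Then $\pi_f\ge\max\{|\partial_1f|,|\partial_2f|\}$. Let $\chi$ be smooth and nondecreasing,
equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[
f_0:=\sqrt{1+x_1^2}-x_1+\sqrt{1+x_2^2},\qquad
w^j:=\chi(x_1-j)(\sin x_2-1),\qquad V:=\{|x_2|<\tfrac14\}.
\]
Let $\cF$ consist of the finite sums $f=f_0+\sum_jt_jw^j$ with $\sum_j|t_j|<1/2$ and
$\sup_{x_1\le R}\partial_1f<0$ for every $R$. The derivative $\partial_2f_0$ is bounded
away from zero off $V$, and (D1) is clear. Property (D2) holds because $\partial_1w^j$ is
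bounded and vanishes for $x_1\ge j+1$.

For (D3), take $R$ so large that all the cutoffs in $f+w^j$ equal $1$ for $x_1\ge R$. For
$x_1\le R$, use $\partial_1(f+w^j)\le\partial_1f$. For $x_1\ge R$ and $x\in V$, use
$\partial_2(f+w^j)\ge\frac12\cos\frac14-\frac14>0$. So we have a decoy system.

The proof of Theorem~\ref{th:necessary} uses only objectives $f_0+\phi+tw^j$ with
$\|\phi\|_*\le\gamma$ and $|t|\le2$. Here $\|w^j\|_*$ does not depend on $j$. After we
scale the system down and take $\gamma$ small, all these objectives satisfy the stated
bounds.

(b) Let $x^1,x^2,\dots$ be distinct and dense in $\cM$. In round $n$, bring the number of
replications at each of the first $n$ points up to $n$. Let $i_n\le n$ be the largest
index such that the sample means are $2\kappa$-Lipschitz on $\{x^1,\dots,x^{i_n}\}$.
Report the point of this set with the lowest sample mean. By the strong law,
$i_n\to\infty$ almost surely. For any $h>0$, some fixed initial segment of the sequence is
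an $h$-net of $\cM$, and the errors on it tend to zero. The errors on the first $i_n$ points
are then at most $3\kappa h+o(1)$. So $f(X_n)\to\min_\cM f$, and compactness gives
$\pi_f(X_n)\to0$.
\end{proof}

\section{Conclusion}

With at least two degrees of freedom, every convergent simulation optimization algorithm
yields a sequential rule for estimating a mean. Any such rule, in turn, makes a
trust-region SQP method converge almost surely, with known or simulated constraints. This
identifies the noise classes that permit convergence and shows that adaptive sampling
covers all of them.

The result concerns convergence and not sampling cost. The rule must be suited to the
noise class, and we do not claim that the sample-variance rule of \cite{FSR} is valid for
every sequentially estimable class. We have proved necessity only under
Assumption~\ref{as:tame}, and only for assumptions that restrict the noise law at each
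point separately. It remains open to characterize assumptions that also tie together the
noise at different points, and to compare the optimal costs of optimization and of
sequential estimation.

\end{document}
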